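# Necessary and Sufficient Vertex Conditions for Parameter Dependent Robust Invariant Sets of LPV Models with Guaranteed Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a necessary and sufficient condition for the existence of a parameter-dependent *Robust Control Invariant* (RCI) set with guaranteed quadratic performance for discrete-time polytopic *Linear Parameter-Varying* (LPV) systems. The constraint and disturbance sets are bounded, the measured parameter may vary arbitrarily and enter every system matrix, and the control law may be nonlinear. The condition involves only the vertices of the scheduling simplex. It leads to finite convex programs whose size is linear in the number of these vertices, and which need no Pólya relaxation or initial guess. Under a strict feasibility assumption, programs of an explicit size return a set that contains $1-\varepsilon$ times the maximal one for every parameter value, at the same performance level. The size is polynomial in $1/\varepsilon$, with an exponent determined by the state dimension, the affine dimension of the family of disturbance matrices and the number of parameter-dependent outputs. We also show that exact verification of invariance is coNP-hard already for two states, and that the exponent of $1/\varepsilon$ must grow linearly with the state dimension unless the Strong Exponential Time Hypothesis fails.

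## 1 Introduction

An RCI set is a region in which a constrained system can be held forever, whatever the disturbance does. For LPV systems the scheduling parameter $\xi$ is measured before the input is chosen, so both the set and the controller may depend on it. Following Gupta, Mejari, Falcone & Piga (2023), we speak of parameter-dependent RCI (PD-RCI) sets and parameter-dependent control laws (PDCLs).

The two main theorems of Gupta et al. (2023) give *Linear Matrix Inequality* (LMI) conditions for a symmetric polytopic PD-RCI set, a gain that is affine in $\xi$, and a quadratic performance bound. These conditions rest on a linearization and on Pólya's relaxation, and they are only sufficient. Mulagaleti, Mejari & Bemporad (2023) obtain invariance from a single semidefinite program with affine vertex controls, and they also handle rate bounds. Their conditions are again only sufficient. Neither method bounds the distance to the maximal set.

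One source of conservatism is the shape of the set. Configuration-constrained polytopes allow a convex design of invariant sets and control Lyapunov functions (Villanueva, Müller & Houska 2024; Houska, Müller & Villanueva 2025), and they can approximate every compact convex set (Houska, Müller & Villanueva 2026). A second source is the product of a parameter-dependent input matrix with a parameter-dependent input. This product is usually either relaxed within a fixed class of control laws (Besselmann, Löfberg & Morari 2012, and the two PD-RCI methods above) or excluded (Hanema, Lazar & Tóth 2020; Wang & Angeli 2026).

This paper removes both sources of conservatism. The contributions are:

- *Exact vertex conditions.* Invariance and performance under an arbitrary PDCL are equivalent to conditions at the vertices of the scheduling simplex, in which each direction has its own parameter-independent input (Theorem 1).
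- *Convergence to the maximal set.* Finitely many directions give convex programs of size linear in the number of vertices (Theorem 2). Under strict feasibility, they recover $1-\varepsilon$ times the maximal PD-RCI set, with or without the performance constraint, at an explicit rate (Theorem 3).
- *Lower bounds.* Verifying invariance is coNP-hard for planar LPV systems. The known hardness result for time-invariant systems needs an unbounded state dimension (Villanueva & Houska 2026). For invariance with a constant disturbance matrix, our exponent of $1/\varepsilon$ is optimal up to a constant factor under the Strong Exponential Time Hypothesis (Theorem 4).

The price is a nonlinear control law, evaluated by a convex quadratic program, and a size that is exponential in the dimensions named in the abstract. Rate bounds on $\xi$ are not exploited.

Several ingredients are borrowed. The exchange of quantifiers comes from the approachability theory of Blackwell (1956). It is related to the equivalence of robust and gain-scheduled stabilizability in continuous time (Blanchini 2000), which fails in discrete time (Blanchini, Miani & Savorgnan 2007). Vertex inputs go back to Gutman & Cwikel (1986). Attaching one point to each cone of directions, bounding the cost by a polyhedral epigraph, and averaging with a strictly feasible set all have counterparts in the work on configuration constraints cited above. The hardness proof adapts an idea of Matsui (1996).

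Section 2 collects two lemmas, and Section 3 states the problems. The exact conditions are derived in Section 4 and their finite form in Section 5. Section 6 contains the algorithm, its accuracy and its complexity. Section 7 gives an example on which both earlier PD-RCI methods fail.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ its closed unit ball and $\oplus$ the Minkowski sum. The support function of $T$ is $\sigma_T(\lambda)=\sup_{t\in T}\lambda^Tt$, with $\sigma_\emptyset=-\infty$. We write $a_+=\max(a,0)$. For a finite set of vectors $\Lambda$, the relation $a\le_\Lambda b$ means $\lambda^T(a-b)\le0$ for all $\lambda\in\Lambda$. The unit simplex of $\mathbb R^{N_\xi}$ is $\Xi$, and the index $k$ always runs over $1,\dots,N_\xi$.

## 2 Preliminaries

We recall one known result and derive a finite version of it. In this section, $U$ is a nonempty compact convex set, $f^k:U\to\mathbb R^d$ are affine maps, and $f_\xi=\sum_k\xi_kf^k$.

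**Lemma 1 (Blackwell 1956).** *For a nonempty closed convex set $T\subseteq\mathbb R^d$, the following are equivalent:*

*i. For each $\xi\in\Xi$ there is $u\in U$ with $f_\xi(u)\in T$.*

*ii. For each $\lambda\in\mathbb R^d$ there is $u\in U$ with $\lambda^Tf^k(u)\le\sigma_T(\lambda)$ for all $k$.*

**Proof.** Statement i gives $\max_\xi\min_u\lambda^Tf_\xi(u)\le\sigma_T(\lambda)$. The function is affine in each of $\xi$ and $u$, so the minimax theorem gives ii. If i fails at some $\xi$, the compact convex set $f_\xi(U)$ is strictly separated from $T$. Then some $\lambda$ satisfies $\lambda^Tf_\xi(u)>\sigma_T(\lambda)$ for all $u\in U$, and ii fails. ∎

**Definition 1.** An *$h$-cover* of $\mathbb R^d$ is a finite family of finite sets $\Lambda_j\subset\mathbb R^d$, $j\in J$, whose conic hulls cover $\mathbb R^d$. Each set has a distinguished element $\lambda_j\in\Lambda_j$ with $\|\lambda_j\|\ge1$ and $\|\lambda-\lambda_j\|\le h$ for all $\lambda\in\Lambda_j$.

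To construct one, divide each facet of $[-1,1]^d$ into $\lceil 2d/h\rceil^{d-1}$ equal cubes and take their vertex sets. For fixed $d$, this gives $O(h^{-(d-1)})$ sets of $2^{d-1}$ rational vectors each.

**Lemma 2.** *Let $\{\Lambda_j\}$ be an $h$-cover of $\mathbb R^d$.*

*i. Suppose that $u_j\in U$ and $t_j\in\mathbb R^d$ satisfy $f^k(u_j)\le_{\Lambda_j}t_j$ for all $j,k$. Then for each $\xi\in\Xi$ there is $u\in U$ with $f_\xi(u)\in\operatorname{conv}\{t_j\}$.*

*ii. Let $T$ be compact and convex, let $t_j$ maximize $\lambda_j^Tt$ over $T$, and let $m>0$. Suppose that for each $\xi\in\Xi$ there is $u\in U$ with $f_\xi(u)\oplus m\mathbb B\subseteq T$, and that $h\|f^k(u)-t_j\|\le m$ for all $j,k$ and $u\in U$. Then there are $u_j\in U$ with $f^k(u_j)\le_{\Lambda_j}t_j$ for all $j,k$.*

**Proof.** i. Any $\lambda$ lies in the conic hull of some $\Lambda_j$, and then $\lambda^Tf^k(u_j)\le\lambda^Tt_j$ for all $k$. Apply Lemma 1 to $\operatorname{conv}\{t_j\}$.

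ii. The closed convex set $T'=\{a:a\oplus m\mathbb B\subseteq T\}$ satisfies $\sigma_{T'}(\lambda_j)\le\lambda_j^Tt_j-m$. Lemma 1, applied to $T'$, gives $u_j$ with $\lambda_j^T(f^k(u_j)-t_j)\le-m$ for all $k$. Replacing $\lambda_j$ by $\lambda\in\Lambda_j$ changes the left side by at most $m$. ∎

**Remark 1.** Constant maps give two membership tests. First, if $a\le_{\Lambda_j}t_j$ for all $j$, then $a\in\operatorname{conv}\{t_j\}$. Second, with $t_j$ as in part ii, if $a\oplus m\mathbb B\subseteq T$ and $h\operatorname{diam}T\le m$, then $a\le_{\Lambda_j}t_j$ for all $j$.

## 3 Problem Statement

The system is

$$x^+=A(\xi)x+B(\xi)u+E(\xi)w,\qquad z=C(\xi)x+D(\xi)u, \tag{1}$$

with state $x\in\mathbb R^{n_x}$, input $u\in\mathbb R^{n_u}$, disturbance $w$ and performance output $z$. Here $A(\xi)=\sum_k\xi_kA^k$, and likewise for $B,C,D,E$. The parameter $\xi(t)\in\Xi$ is known at time $t$ and may change arbitrarily. We write $y=A(\xi)x+B(\xi)u$ for the nominal successor. The constraint and disturbance sets are

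$$\mathcal X_u=\{(x,u):H_xx+H_uu\le\mathbf 1\},\qquad \mathcal W=\{w:-\mathbf 1\le Gw\le\mathbf 1\}, \tag{2}$$

where $H_x,H_u$ have $n_h$ rows and $G$ has $n_g$ rows. Both sets are assumed bounded throughout.

**Definition 2.** A family of nonempty sets $\mathcal S(\xi)$ is a *PD-RCI set* with PDCL $u=\kappa(x,\xi)$ if, for all $\xi\in\Xi$ and $x\in\mathcal S(\xi)$,

$$(x,u)\in\mathcal X_u,\qquad y\oplus E(\xi)\mathcal W\subseteq\breve{\mathcal S}:=\bigcap_{\xi'\in\Xi}\mathcal S(\xi'). \tag{3}$$

It has *performance level* $\gamma$ if every closed-loop trajectory with $x(0)\in\mathcal S(\xi(0))$ and $w\equiv0$ satisfies

$$\sum_{t=0}^\infty\|z(t)\|^2\le\gamma. \tag{4}$$

These are the requirements of Gupta et al. (2023), with no structure imposed on $\mathcal S$ or $\kappa$. We take $\gamma>0$ and scale $z$ so that the required level is $1$.

**Problem 1.** Find a PD-RCI set and its PDCL.

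**Problem 2.** Find a PD-RCI set and its PDCL with performance level $1$.

In both problems, we want every slice $\mathcal S(\xi)$ to be nearly as large as possible.

## 4 Exact Conditions for Invariance and Performance

This section is written for Problem 2. For Problem 1, the statements and proofs hold after deleting the cost coordinates $v,c,s,\zeta$ and condition (5c). In that case $K=\Omega(K)\subset\mathbb R^{n_x}$.

### 4.1 Reduction to one convex set

We attach a cost budget $v$ to the state. Let $K\subset\mathbb R^{n_x}\times[0,1]$ be nonempty, compact and convex, and let $\Omega(K)$ be its projection on the state space. An input $u$ is a *step from $(x,v)$ into $K$ at $\xi$* if

$$(x,u)\in\mathcal X_u, \tag{5a}$$
$$y\oplus E(\xi)\mathcal W\subseteq\Omega(K), \tag{5b}$$
$$(y,c)\in K\ \text{ and }\ \|z\|^2+c\le v\ \text{ for some } c. \tag{5c}$$

Let $\mathrm{Pre}_\xi(K)$ be the set of points $(x,v)$, $v\le1$, that have such a step. It is the projection of a compact convex set of tuples $(x,v,u,c)$, so it is compact and convex. It also grows with $K$. We call $K$ a *certificate* if $K\subseteq\mathrm{Pre}_\xi(K)$ for all $\xi\in\Xi$, and we put

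$$\mathcal S_K(\xi)=\{x:(x,1)\in\mathrm{Pre}_\xi(K)\}. \tag{6}$$

For $x\in\mathcal S_K(\xi)$, let $\kappa_K(x,\xi)$ be the input of a pair $(u,c)$ that minimizes $\|z\|^2+c$ subject to (5) with $v=1$. For Problem 1, any step may be chosen.

**Lemma 3.**

*i. If $K$ is a certificate, then $(\mathcal S_K,\kappa_K)$ solves the problem.*

*ii. For every solution $(\mathcal S,\kappa)$ there is a certificate $K$ with $\mathcal S(\xi)\subseteq\mathcal S_K(\xi)$ for all $\xi$.*

*iii. The closed convex hull of any nonempty union of certificates is a certificate.*

**Proof.** i. Since $K\subseteq\mathrm{Pre}_{\xi'}(K)$, we have $\Omega(K)\subseteq\mathcal S_K(\xi')$ for every $\xi'$. Hence (5a) and (5b) give (3). Let $V(x,\xi)\in[0,1]$ be the minimum that defines $\kappa_K$. At the minimizer, $(y,c)\in K\subseteq\mathrm{Pre}_{\xi'}(K)$, so

$$V(y,\xi')\le c=V(x,\xi)-\|z\|^2\quad\text{for all }\xi'\in\Xi.$$

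Summing along a trajectory gives (4).

ii. For $x\in\mathcal S(\xi)$, let $Q(x,\xi)\le1$ be the supremum of the sum in (4) over all later parameter values. For $x\in\breve{\mathcal S}$, let $\bar Q(x)=\sup_\xi Q(x,\xi)$. With $u=\kappa(x,\xi)$ we have $y\in\breve{\mathcal S}$ and $Q(x,\xi)=\|z\|^2+\bar Q(y)$.

Let $K$ be the closed convex hull of the graph of $\bar Q$. Then $\kappa(x,\xi)$ is a step from $(x,v)$ into $K$ whenever $v\ge Q(x,\xi)$. Thus $\mathrm{Pre}_\xi(K)$ contains $\mathcal S(\xi)\times\{1\}$ and the graph of $\bar Q$. Being closed and convex, it contains $K$.

iii. The hull $K$ is compact because $\mathcal X_u$ is bounded. The set $\mathrm{Pre}_\xi(K)$ contains each of the given certificates, and therefore contains $K$. ∎

Consequently, a solvable problem has a largest certificate $K^\star$. The family $\mathcal S^\star:=\mathcal S_{K^\star}$ is a solution that contains every other solution, slice by slice. We call it the *maximal PD-RCI set* of the problem.

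### 4.2 Vertex conditions

We collect everything that depends on $\xi$ in one vector.

Let $\zeta=\tilde C(\xi)x+\tilde D(\xi)u\in\mathbb R^{n_\zeta}$ consist of the entries of $z$ whose coefficients depend on $\xi$. Then $\|z\|^2=\|\zeta\|^2+\ell(x,u)$, where $\ell$ is a fixed convex quadratic form.

Let $r$ be the dimension of the affine hull of the matrices $E^k$. Choose an affine map $\hat E$ on $\mathbb R^r$ and points $\eta^k$ with $\hat E(\eta^k)=E^k$. If $C$, $D$ and $E$ are constant, then $n_\zeta=r=0$.

With $q=n_x+n_\zeta+r+1$, define

$$f^k(x,u,s)=\big(A^kx+B^ku,\ \tilde C^kx+\tilde D^ku,\ \eta^k,\ s\big)\in\mathbb R^q \tag{7}$$

and the sets

$$\begin{aligned}
\mathcal U(x,v)&=\{(u,s):(x,u)\in\mathcal X_u,\ 0\le s\le v-\ell(x,u)\},\\
\mathcal T(K)&=\{(y,\zeta,\eta,s):y\oplus\hat E(\eta)\mathcal W\subseteq\Omega(K),\ (y,c)\in K\text{ for some }c\le s-\|\zeta\|^2\}.
\end{aligned} \tag{8}$$

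Both sets are closed and convex, and the first is bounded. Neither depends on $\xi$.

**Theorem 1.** *A nonempty compact convex set $K\subset\mathbb R^{n_x}\times[0,1]$ is a certificate if and only if, for each $(x,v)\in K$ and each $\lambda\in\mathbb R^q$, there is $(u,s)\in\mathcal U(x,v)$ with*

$$\lambda^Tf^k(x,u,s)\le\sigma_{\mathcal T(K)}(\lambda),\qquad k=1,\dots,N_\xi. \tag{9}$$

*The problem has a solution if and only if such a set $K$ exists.*

**Proof.** An input $u$ is a step from $(x,v)$ into $K$ at $\xi$ exactly when some $s$ satisfies $(u,s)\in\mathcal U(x,v)$ and $f_\xi(x,u,s)\in\mathcal T(K)$. Indeed, given a step, take $s=v-\ell(x,u)\ge\|\zeta\|^2+c\ge0$. The converse follows directly from (8).

Each of the two conditions in the theorem forces $\mathcal U(x,v)$ and $\mathcal T(K)$ to be nonempty. Lemma 1 therefore shows that they are equivalent. The last statement follows from Lemma 3. ∎

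**Remark 2.** The input in (9) serves all parameter values but only one direction, and in general it is not a step. It is never applied to the plant. This is why no product $\xi_k\xi_l$ appears, although the resulting control law depends on $\xi$.

## 5 Tractable Convex Feasibility Conditions

We now replace $K$ and $\mathcal T(K)$ by convex hulls of unknown points, one for each member of a cover. Let $\{M_i\}_{i\in I}$, with distinguished elements $\mu_i$, be an $h$-cover of the space containing $K$. Let $\{\Lambda_j\}_{j\in J}$ be an $h$-cover of the space containing $\mathcal T(K)$. The two dimensions are $n_x$ and $n_x+r$ for Problem 1, and $n_x+1$ and $q$ for Problem 2.

**Theorem 2.**

*i. Suppose that vectors $x_i$, $u_{ij}$ and $t_j=(y_j,\eta_j)$ satisfy, for all $i,j,k$ and $w\in\mathcal W$,*

$$(x_i,u_{ij})\in\mathcal X_u, \tag{10a}$$
$$(A^kx_i+B^ku_{ij},\ \eta^k)\le_{\Lambda_j}t_j, \tag{10b}$$
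$$y_j+\hat E(\eta_j)w\le_{M_i}x_i. \tag{10c}$$

*Then $K=\operatorname{conv}\{x_i\}$ is a certificate for Problem 1.*

*ii. Fix $\alpha\in(0,1]$. Suppose that $p_i=(x_i,v_i)$, $(u_{ij},s_{ij})$, $t_j=(y_j,\zeta_j,\eta_j,s_j)$ and scalars $c_j,b$ satisfy, for all $i,j,k$ and $w\in\mathcal W$,*

$$(u_{ij},s_{ij})\in\mathcal U(x_i,v_i),\qquad v_i\le1, \tag{11a}$$
$$f^k(x_i,u_{ij},s_{ij})\le_{\Lambda_j}t_j, \tag{11b}$$
$$(y_j+\hat E(\eta_j)w,\ b)\le_{M_i}p_i, \tag{11c}$$
$$(y_j,c_j)\le_{M_i}\alpha p_i,\qquad\|\zeta_j\|^2+c_j\le s_j, \tag{11d}$$
$$(E^kw,\ b)\le_{M_i}p_i. \tag{11e}$$

*Then $K=\operatorname{conv}(\{0\}\cup\{p_i\})$ is a certificate for Problem 2.*

*In both cases, $(\mathcal S_K,\kappa_K)$ solves the corresponding problem.*

**Proof.** We start with part ii. By (11a), $K\subset\mathbb R^{n_x}\times[0,1]$. By Remark 1, (11c) gives $y_j\oplus\hat E(\eta_j)\mathcal W\subseteq\Omega(K)$, and (11d) gives $(y_j,c_j)\in\alpha\operatorname{conv}\{p_i\}\subseteq K$. Hence $\operatorname{conv}\{t_j\}\subseteq\mathcal T(K)$.

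Fix $i$ and $\xi$. By (11a), (11b) and Lemma 2.i, some $(u,s)\in\mathcal U(x_i,v_i)$ satisfies $f_\xi(x_i,u,s)\in\mathcal T(K)$. Thus $p_i\in\mathrm{Pre}_\xi(K)$.

By (11e) and convexity, $E(\xi)\mathcal W\subseteq\Omega(K)$, so $u=0$ is a step from the origin. Since $\mathrm{Pre}_\xi(K)$ is convex, it contains $K$.

For part i, (10c) gives $\operatorname{conv}\{t_j\}\subseteq\mathcal T(K)$ in the same way. Then (10a), (10b) and Lemma 2.i give $x_i\in\mathrm{Pre}_\xi(K)$. The last statement is Lemma 3.i. ∎

**Remark 3.** The quantifier over $w$ is removed by the duality formula $\sigma_{\mathcal W}(a)=\min\{\|\nu\|_1:G^T\nu=a\}$. Then (10) is a finite system of linear constraints, and (11) is a finite system of linear and convex quadratic constraints. Since $K$ is a polytope, $\kappa_K(x,\xi)$ is found by a convex quadratic program in $(u,c)$. For Problem 1, every slice $\mathcal S_K(\xi)$ is a polytope.

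## 6 PD-RCI Set Computation

### 6.1 Approximation of the maximal PD-RCI set

The following algorithm enlarges all slices at once. For Problem 1, read $p_i=x_i$.

> **Algorithm 1: Approximating the maximal PD-RCI set.**
>
> **Input:** system (1), sets (2), and $h\in(0,1)$.
>
> 1. Form (10) for Problem 1, or (11) with $\alpha=1-h^{2/3}$ for Problem 2. Stop if these constraints are infeasible.
> 2. For each $i\in I$, find a feasible point that maximizes $\mu_i^Tp_i$ to within $h$.
> 3. Let $K_h$ be the convex hull of the $|I|$ resulting certificates.
>
> **Output:** $\mathcal S_{K_h}$ and $\kappa_{K_h}$.

The programs in step 2 are independent of each other. By Theorem 2 and Lemma 3, any output solves the problem. To bound its distance from $\mathcal S^\star$, we assume strict feasibility.

**Assumption 1.** There are $\delta\in(0,1)$ and a PD-RCI set $\mathcal S^\circ$ with a PDCL such that, for all $\xi\in\Xi$ and $x\in\mathcal S^\circ(\xi)$,

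$$y\oplus E(\xi)\mathcal W\oplus\delta\mathbb B\subseteq\breve{\mathcal S}^\circ,\qquad E(\xi)\mathcal W\oplus\delta\mathbb B\subseteq\breve{\mathcal S}^\circ. \tag{12}$$

For Problem 2, this pair also has performance level $1-\delta$.

If the slices are convex and $0$-symmetric, as in Gupta et al. (2023), the second inclusion follows from the first by averaging $y$ and $-y$. The set $\mathcal S^\circ$ may be small, and the algorithm does not need to know it.

Let $R\ge1$ be such that

$$\|x\|\le R,\qquad\|f^k(x,u,s)\|\le R,\qquad\|(\hat E(\eta)-\hat E(\eta'))w\|\le R\|\eta-\eta'\| \tag{13}$$

for all $k$, $(x,u)\in\mathcal X_u$, $s\in[0,1]$, $w\in\mathcal W$ and $\eta,\eta'\in\mathbb R^r$. We can now state the main result.

**Theorem 3.** *Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and choose $h>0$ with*

$$h\le\frac{\varepsilon\delta}{12R^2}\ \text{ for Problem 1},\qquad h\le\Big(\frac{\varepsilon\delta^4}{384R^4}\Big)^3\ \text{ for Problem 2}. \tag{14}$$

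*Then the constraints in Algorithm 1 are feasible, its output solves the problem, and*

$$(1-\varepsilon)\,\mathcal S^\star(\xi)\subseteq\mathcal S_{K_h}(\xi)\subseteq\mathcal S^\star(\xi)\qquad\text{for all }\xi\in\Xi. \tag{15}$$

The proof needs a nearly maximal set on which every step has a margin. The cost coordinate is the delicate one, because a bounded budget cannot decrease by a fixed amount at every step. The factor $\alpha$ resolves this, as the next lemma shows. It is proved in Appendix A.

**Lemma 4.** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. For Problem 2, put*

$$\theta=\frac\delta{2R},\qquad\beta=\frac{\varepsilon\theta^2}2,\qquad0<\tau\le\frac{\beta^2\theta^4}4,\qquad\alpha=1-\tau,\qquad m=\frac{\beta\tau}4.$$

*There are a compact convex set $\tilde K\subseteq R\mathbb B\times[0,1]$ and a scalar $b$ with two properties. First, $(E^kw,b)\oplus m\mathbb B\subseteq\tilde K$ for all $k$ and $w\in\mathcal W$. Second, for each $\xi\in\Xi$ and each $(x,v)$ in $\tilde K$ or in $\big((1-\varepsilon)\mathcal S^\star(\xi)\big)\times\{1\}$, there are $u$ and $c$ with*

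$$(x,u)\in\mathcal X_u,\qquad(y+E(\xi)w,\ b)\oplus m\mathbb B\subseteq\tilde K\quad\forall w\in\mathcal W, \tag{16a}$$
$$(y,c)\oplus m\mathbb B\subseteq\alpha\tilde K,\qquad\|z\|^2+c+m\le v. \tag{16b}$$

*For Problem 1, the second property holds with $m=\varepsilon\delta$ and a compact convex $\tilde K\subseteq R\mathbb B$, after deleting the cost coordinates and (16b).*

**Proof of Theorem 3.** Consider Problem 2 and put $\tau=h^{2/3}$. By (14), $h^{1/3}\le\varepsilon\theta^4/4$, so $\tau$ is admissible in Lemma 4. Moreover, $m=\varepsilon\delta^2\tau/(32R^2)$ and $h^{1/3}\le\varepsilon\delta^2/(384R^4)$. Hence

$$h\le m/(12R^2). \tag{17}$$

*Step 1: the points $p_i$.* Let $p_i$ maximize $\mu_i^Tp$ over $\tilde K$. Since $\operatorname{diam}\tilde K\le3R$, Remark 1 and (17) show that

$$a\oplus\tfrac m2\mathbb B\subseteq\tilde K\ \Rightarrow\ a\le_{M_i}p_i,\qquad a\oplus\tfrac m2\mathbb B\subseteq\alpha\tilde K\ \Rightarrow\ a\le_{M_i}\alpha p_i. \tag{18}$$

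In particular, (11e) holds.

*Step 2: the target set.* Let $\tilde T$ be the set of points $t=(y,\zeta,\eta,s)$ with $\|t\|\le R+1$ such that

- $(y+\hat E(\eta)w,b)\oplus\frac m2\mathbb B\subseteq\tilde K$ for all $w\in\mathcal W$, and
- $(y,c)\oplus\frac m2\mathbb B\subseteq\alpha\tilde K$ for some $c\le s-\|\zeta\|^2$.

This set is compact and convex. Fix $i$ and $\xi$, take $u,c$ from Lemma 4 for the point $p_i$, and put $s=v_i-\ell(x_i,u)$. By (16b), $c\ge0$ and $\|\zeta\|^2+c+m\le s\le1$. Thus $(u,s)\in\mathcal U(x_i,v_i)$ and $\|\zeta\|\le1$.

Perturb $f_\xi(x_i,u,s)$ by a vector of norm at most $m'=m/(4R)$, keeping $c$ fixed. By (13), both $y$ and $y+\hat E(\eta)w$ move by at most $(1+R)m'\le m/2$. The quantity $s-\|\zeta\|^2$ decreases by at most $4m'\le m$, and the norm of the point stays at most $R+1$. Therefore

$$f_\xi(x_i,u,s)\oplus m'\mathbb B\subseteq\tilde T. \tag{19}$$

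*Step 3: feasibility.* Let $t_j$ maximize $\lambda_j^Tt$ over $\tilde T$, and let $c_j$ be an associated value of $c$. Then (18) gives (11c) and (11d). On $\mathcal U(x_i,v_i)$ we have $\|f^k-t_j\|\le2R+1\le3R$, and $3Rh\le m'$ by (17). Hence (19) and Lemma 2.ii provide $(u_{ij},s_{ij})$ satisfying (11a) and (11b). So (11) is feasible, with $\mu_i^Tp_i=\sigma_{\tilde K}(\mu_i)$ for all $i$.

*Step 4: containment.* By Step 3, the $i$-th program of Algorithm 1 returns a point $\bar p_i\in K_h\subseteq R\mathbb B\times[0,1]$ with $\mu_i^T\bar p_i\ge\sigma_{\tilde K}(\mu_i)-h$. If $a\oplus m\mathbb B\subseteq\tilde K$, then for all $i$ and $\mu\in M_i$,

$$\mu^T(a-\bar p_i)\le-m+h+3Rh\le0.$$

By Remark 1, every such point $a$ belongs to $K_h$.

Now let $x\in(1-\varepsilon)\mathcal S^\star(\xi)$, and take $u,c$ from Lemma 4 for the point $(x,1)$. By (16), the points $(y+E(\xi)w,b)$ and $(y,c)/\alpha$ belong to $K_h$. Since $0\in K_h$, also $(y,c)\in K_h$. Thus $u$ is a step from $(x,1)$ into $K_h$, which proves the first inclusion in (15). The second holds by maximality.

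For Problem 1, (17) holds with $m=\varepsilon\delta$. The same four steps apply with the cost coordinates, (11d), (11e) and (16b) deleted. ∎

**Remark 4.** Theorem 3 compares the output with every solution of the problem, whatever its complexity and control law. It also makes infeasibility informative: if the constraints are infeasible for an $h$ satisfying (14), then Assumption 1 fails for that $\delta$.

### 6.2 Practical issues

#### 6.2.1 Computational complexity

Fix $n_x$, $r$ and $n_\zeta$, and use the covers of Section 2. The number of variables and constraints is

$$O\big((N_\xi+n_g+n_h)\,h^{-(2n_x+r-2)}\big)\ \text{ for (10)},\qquad O\big((N_\xi n_g+n_h)\,h^{-(n_x+q-1)}\big)\ \text{ for (11)}.$$

Neither $N_\xi$ nor $n_u$ enters the exponent.

For Problem 1, Algorithm 1 solves linear programs only. For rational data of bit length $\mathcal L$ and known $\delta$ and $R$, it therefore runs in time $\operatorname{poly}(\mathcal L)\,(R^2/(\delta\varepsilon))^{O(n_x+r)}$. The set $\tilde K$ of Appendix A contains $(1-\varepsilon)K^\star\oplus m\mathbb B$ in this case, so Step 4 also gives $(1-\varepsilon)K^\star\subseteq K_h\subseteq K^\star$. In particular, the algorithm approximates

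$$\bar x=\max\{x_1:x\in K^\star\}$$

to within $\varepsilon R$, where $x_1$ now denotes the first state coordinate.

The next theorem, proved in Appendix B, limits what any other algorithm can achieve. The Strong Exponential Time Hypothesis (SETH) of Impagliazzo & Paturi (2001) implies that satisfiability of formulas in conjunctive normal form with $n$ variables cannot be decided in time $c^n$ times a polynomial in their length, for any $c<2$.

**Theorem 4.** *Consider Problem 1 with rational data, where every state, input and disturbance coordinate is constrained to $[-1,1]$.*

*i. For each fixed $n_x\ge2$, deciding whether $K^\star=[-1,1]^{n_x}$ is coNP-hard.*

*ii. For each fixed $n_x\ge2$, no algorithm approximates $\bar x$ to within $\varepsilon$ in time $\operatorname{poly}(\mathcal L)\,\varepsilon^{-(n_x-1)/5}$, unless SETH fails.*

*iii. For $n_x=1$ and unrestricted $r$, no algorithm approximates $\bar x$ to within $\varepsilon$ in time polynomial in $\mathcal L$ and $1/\varepsilon$, unless P = NP.*

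*Parts i and ii hold for systems with $E=0$ that satisfy Assumption 1 with $\delta=1/3$ and $R=5\sqrt{n_x}$. Part iii holds with $\delta=1/6$ and $R$ polynomial in $\mathcal L$.*

If $B$ is constant, or if the control law may not depend on $\xi$, then invariance of a square with $E=0$ is a linear program of polynomial size. The hardness in part i is thus caused by the product $B(\xi)\kappa(x,\xi)$.

#### 6.2.2 Quasi-LPV systems

If $\xi\in\Xi$ is a function of the state, its initial value cannot be chosen freely. The polytope $\Omega(K_h)$ lies in every slice and is invariant under $u=\kappa_{K_h}(x,\xi(x))$, so it is an RCI set of the nonlinear system. The accuracy statement (15) refers to the LPV embedding only.

## 7 Example

We give an analytical example in which the earlier parameterizations admit no solution. Consider

$$x^+=5x+bu+w,\qquad b=\xi_1b_0+\xi_2\in[b_0,1], \tag{20}$$

with $|x|\le1$, $|u|\le5/b_0$ and $|w|\le1/2$. For a given degree $d$, choose $b_0\in(0,1)$ so small that $T_{d+1}\big(\frac{1+b_0}{1-b_0}\big)\le2$, where $T_{d+1}$ is the Chebyshev polynomial. For $d=1$, the value $b_0=1/10$ suffices.

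**Proposition 1.** *System (20) has no PD-RCI set with a law $u=F(b)x$ where $F$ is a polynomial of degree at most $d$. It also has none whose slices are intervals with endpoints and endpoint inputs that are polynomials in $b$ of degree at most $d$. In contrast, (10) with the cover $\{1\},\{-1\}$ certifies the maximal set $[-1,1]$.*

**Proof.** By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $d+1$ satisfies

$$|P(0)|\le2\max_{b\in[b_0,1]}|P(b)|. \tag{21}$$

For any PD-RCI set, $\breve{\mathcal S}\subseteq[-1,1]$ contains an interval of length $1$, and all nominal successors lie in $[-\frac12,\frac12]$.

For a linear law, this gives $|5+bF(b)|\le1$ on $[b_0,1]$, which contradicts (21).

In the second case, the length $e(b)$ of the slice lies in $[1,2]$. Applying (21) to $e-\frac32$ gives $e(0)\ge\frac12$. The difference of the nominal successors of the two endpoints is a polynomial of degree at most $d+1$, bounded by $1$ on $[b_0,1]$. Its value at $0$ is $5e(0)\ge\frac52$, which again contradicts (21).

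Finally, take $x_\pm=\pm1$ and $y_\pm=\pm\frac12$ in (10). For the point $x_+$, use $u=-5/b_0$ in direction $+1$ and $u=0$ in direction $-1$. Use the mirrored inputs for $x_-$. All constraints hold. ∎

The case $d=1$ covers the gains of Gupta et al. (2023) for any set complexity and any order of Pólya's relaxation. It also covers the parameterization of Mulagaleti et al. (2023) with unrestricted parameter variation. Neither of the two inputs used for $x_+$ keeps the state in $[-1,1]$ for all $b$, which illustrates Remark 2.

With $z=x$, the law $u=-5x/b$ has performance level $1$ on $[-1,1]$. On $[-\frac34,\frac34]$ it satisfies Assumption 1 with $\delta=\frac14$. By Theorem 3, Algorithm 1 therefore solves Problem 2 with slices containing $[-1+\varepsilon,1-\varepsilon]$.

## 8 Conclusion

Assigning one input to each direction turns the existence of a PD-RCI set with guaranteed performance into an exact condition at the vertices of the scheduling simplex. Under strict feasibility, the resulting convex programs approach the maximal set for all parameter values at once, and their size is linear in the number of vertices.

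The results are theoretical, and no numerical study is reported. The constants in (14) are conservative, and we do not know whether the cubic dependence on $\varepsilon$ for Problem 2 is necessary. It also remains open whether rate bounds can be exploited without losing the linear dependence on $N_\xi$.

## Appendix A: Proof of Lemma 4

*A strictly feasible certificate.* Apply the construction of Lemma 3.ii to $\mathcal S^\circ$, and take the convex hull with the origin. By (12) and the convexity argument of that lemma, this gives a certificate $K^\circ\subset\mathbb R^{n_x}\times[0,1-\delta]$ in which every point has, at each $\xi$, a step with

$$y\oplus E(\xi)\mathcal W\oplus\delta\mathbb B\subseteq\Omega^\circ:=\Omega(K^\circ). \tag{A.1}$$

At the origin, this step is $u=0$. With $\Omega^\star=\Omega(K^\star)$, we have $\delta\mathbb B\subseteq\Omega^\circ\subseteq\Omega^\star\subseteq R\mathbb B$. Put $\tilde\Omega=(1-\varepsilon)\Omega^\star\oplus\varepsilon\Omega^\circ$, which contains $\Omega^\circ$.

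*Problem 1.* Take $\tilde K=\tilde\Omega$. Each state in question has the form $(1-\varepsilon)x^\star+\varepsilon x^\circ$ with $x^\star\in\mathcal S^\star(\xi)$ and $x^\circ\in\Omega^\circ$. The same combination of their steps satisfies (16a) with $m=\varepsilon\delta$.

The rest of the proof concerns Problem 2.

*A contracting component.* Let $g$ be the gauge function of $\Omega^\circ$, so that $g(x)\le\|x\|/\delta$. If $y\ne0$ satisfies (A.1), then $(1+\delta/\|y\|)y\in\Omega^\circ$. Hence $g(y)\le R/(R+\delta)\le1-\theta$.

For $\hat x\in\Omega^\circ$ with $a=g(\hat x)>0$, take a step from a point of $K^\circ$ with state $\hat x/a$, and multiply it by $a$. For $\hat x=0$, take the zero input. The resulting input $\hat u$ is admissible, and its nominal successor $\hat y$ satisfies (A.1), by convex combination with the step at the origin. Moreover,

$$g(\hat y)\le(1-\theta)a,\qquad\|\hat z\|^2\le a^2. \tag{A.2}$$

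*The set $\tilde K$.* Let $\varphi=1+g^2/\theta$. Define $\tilde K$ as the set of points $(x,v)$ with

$$x=(1-\varepsilon)x^\star+(\varepsilon-\beta)x^\circ+\beta\hat x,\qquad(1-\varepsilon)v^\star+(\varepsilon-\beta)v^\circ+\beta\varphi(\hat x)\le v\le1, \tag{A.3}$$

where $(x^\star,v^\star)\in K^\star$, $(x^\circ,v^\circ)\in K^\circ$ and $\hat x\in\Omega^\circ$. This set is compact and convex. The lower bound on $v$ is at most

$$(1-\varepsilon)+(\varepsilon-\beta)(1-\delta)+\beta(1+1/\theta)=1-\varepsilon\delta+\beta\delta+\beta/\theta\le1-\varepsilon\delta/2. \tag{A.4}$$

Thus $\tilde\Omega\times[1-\varepsilon\delta/2,1]\subseteq\tilde K$. Put $b=1-\varepsilon\delta/4$. Since $m\le\varepsilon\delta/4$ and $E^k\mathcal W\oplus\delta\mathbb B\subseteq\tilde\Omega$, the first property of the lemma holds.

*Proof of (16a).* Fix $\xi$. Every point in question has the form (A.3) with $(x^\star,v^\star)\in\mathrm{Pre}_\xi(K^\star)$. For the points of $\big((1-\varepsilon)\mathcal S^\star(\xi)\big)\times\{1\}$, take $v^\star=1$, $(x^\circ,v^\circ)=0$ and $\hat x=0$.

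Choose a step $u^\star$ into $K^\star$ and a step $u^\circ$ into $K^\circ$ satisfying (A.1). Denote their successors in (5c) by $(y^\star,c^\star)$ and $(y^\circ,c^\circ)$. Put

$$u=(1-\varepsilon)u^\star+(\varepsilon-\beta)u^\circ+\beta\hat u.$$

By convexity, $(x,u)\in\mathcal X_u$ and $y\oplus E(\xi)\mathcal W\oplus\varepsilon\delta\mathbb B\subseteq\tilde\Omega$. This gives (16a).

*Proof of (16b).* Define

$$y'=(1-\varepsilon)y^\star+(\varepsilon-\beta)y^\circ,\qquad c'=(1-\varepsilon)c^\star+(\varepsilon-\beta)c^\circ\ge0,\qquad c_1=c'+\beta(\varphi(\hat x)-a^2).$$

Convexity of $\|\cdot\|^2$, together with (5c), (A.2) and (A.3), gives $\|z\|^2+c_1\le v$. By (A.4), $c_1\le1-\varepsilon\delta/2\le\alpha$.

For a vector $e$ with $\|e\|\le\tau R$, write

$$y+e=\alpha(y'+\beta\hat x^+),\qquad\hat x^+=\frac1\alpha\Big(\hat y+\frac{\tau y'+e}\beta\Big).$$

Since $\|y'\|\le R$, we have $\alpha g(\hat x^+)\le(1-\theta)a+\rho$, where $\rho=\tau/(\beta\theta)$. Both $\rho$ and $\tau$ are at most $\theta/2$, so $\hat x^+\in\Omega^\circ$.

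Because $\alpha=(1-\theta)+(\theta-\tau)$, the Cauchy–Schwarz inequality gives

$$\frac{((1-\theta)a+\rho)^2}\alpha\le(1-\theta)a^2+\frac{\rho^2}{\theta-\tau}.$$

Therefore

$$\alpha\varphi(\hat x^+)\le\varphi(\hat x)-a^2-\tau+\frac{2\rho^2}{\theta^2}\le\varphi(\hat x)-a^2-\frac\tau2,$$

where the last inequality uses $\tau\le\beta^2\theta^4/4$.

It follows that $\alpha(c'+\beta\varphi(\hat x^+))\le c_1-2m$. By (A.3), $(y+e,c'')\in\alpha\tilde K$ for every $c''\in[c_1-2m,c_1]$. Since $m\le\tau R$, the choice $c=c_1-m$ satisfies (16b). ∎

## Appendix B: Proof of Theorem 4

The symbols introduced in this appendix are local to it. Take a formula in conjunctive normal form with $n$ variables and $M$ clauses, with no variable occurring twice in a clause. Identify $\Xi$, for $N_\xi=n+1$, with the simplex

$$\Delta=\{p\in\mathbb R^n:p\ge0,\ \mathbf 1^Tp\le n\}\supseteq[0,1]^n.$$

Affine functions of $p$ are then linear in $\xi$. Give the literals the values $p_i$ and $1-p_i$, and put

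$$\chi(p)=\sum_{\text{clauses}}\Big(1-\sum_{\text{literals of the clause}}\text{value}\Big)_+.$$

### B.1 Encoding assignments on parabolas

As in Matsui (1996), we use a piecewise affine function that touches a parabola only at binary points. Let $d=n_x-1$. After adding fewer than $d$ dummy variables, divide the variables into $d$ groups of size $L=n/d$.

Within a group with variables $p_1,\dots,p_L$, put $o_L=0$ and $o_{i-1}=(o_i+p_i)/5$. Define

$$t=o_0,\qquad\psi=\sum_{i=1}^L25^{-i}\Big(2\big(o_i-\tfrac{1-p_i}4\big)_++p_i\Big).$$

Squaring the recursion gives $t^2=\sum_i25^{-i}(2p_io_i+p_i^2)$. On the unit cube, $0\le o_i\le\frac14$, and

$$0\le p_io_i-\big(o_i-\tfrac{1-p_i}4\big)_+=\min\big\{p_io_i,\ (1-p_i)(\tfrac14-o_i)\big\}\le\tfrac14p_i(1-p_i).$$

The last bound follows by averaging the two terms with weights $1-p_i$ and $p_i$. Hence $\psi=t^2$ at binary points, and on the unit cube

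$$\psi-t^2\ge\tfrac12\sum_i25^{-i}p_i(1-p_i). \tag{B.1}$$

Let $t_g,\psi_g$ be these functions for group $g$. Put $F=\sum_g(\psi_g-t_g^2)+\chi$ and $\omega=25^{-L}/(8n)$. A satisfying assignment gives $F=0$.

If the formula is unsatisfiable, then $F\ge\omega$ on the unit cube. When some coordinate lies in $[\frac1{2n},1-\frac1{2n}]$, this follows from (B.1). Otherwise, rounding $p$ falsifies some clause, whose literals then sum to at most $\frac12$, so $\chi\ge\frac12$.

On $\Delta$ we have $0\le t_g\le n/5$. In each coordinate, $\psi_g$, $t_g^2$ and $\chi$ are Lipschitz on $\Delta$ with constants at most $1$, $n$ and $M$, respectively. Define

$$\Phi=\sum_g\psi_g+\chi+(M+n+1)\sum_{i=1}^n(p_i-1)_+.$$

Then $\Phi(p)-\sum_gt_g(p)^2\ge F(\min(p,\mathbf 1))$ on $\Delta$, with equality on the unit cube. Consequently:

- if the formula is unsatisfiable, then $\Phi-\sum_gt_g^2\ge\omega$ on $\Delta$;
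- if it is satisfiable, then $\Phi-\sum_gt_g^2=0$ at some binary point.

Using $a_+=(a+|a|)/2$, write $\Phi=\phi_0+\sum_{l\ge1}|\phi_l|$ with $O(n+M)$ affine functions $\phi_l$.

### B.2 Parts i and ii

Let $1/\rho$ be an integer, of magnitude polynomial in $n+M$, that bounds $n+n\sum_gt_g+\omega+|\phi_0|+\sum_{l\ge1}|\phi_l|$ on $\Delta$. With inputs $a_g,b_l,c_i\in[-1,1]$, consider

$$\begin{aligned}
x_g^+&=(2+\rho t_g)x_1-\rho na_g+c_g,\qquad g=1,\dots,d,\\
x_{n_x}^+&=\big(2+\rho(\omega-\phi_0)\big)x_1+\rho n\sum_gt_ga_g+\rho\sum_{l\ge1}\phi_lb_l+c_{n_x}.
\end{aligned}$$

This system has the form (1) and polynomial bit length. The coefficients of $x_1$ lie in $[1,3]$, so the inputs $c_i$ alone can steer $[-\frac13,\frac13]^{n_x}$ to the origin. Each successor coordinate is at most $5$ in absolute value. Thus Assumption 1 and (13) hold with $\delta=\frac13$ and $R=5\sqrt{n_x}$.

*Unsatisfiable formula.* For $x_1=1$, choose $a_g=t_g/n$, $b_l=-\operatorname{sign}\phi_l$ and $c_i=-1$. Then $x_g^+=1$ and

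$$x_{n_x}^+=1+\rho\Big(\omega-\Phi+\sum_gt_g^2\Big)\in[0,1].$$

For other states, multiply these inputs by $x_1$. Hence $K^\star=[-1,1]^{n_x}$ and $\bar x=1$.

*Satisfiable formula.* Let $p$ be a satisfying assignment. Suppose that a state with $x_1=1-e$, $e\ge0$, has a successor in $[-1,1]^{n_x}$. From $x_g^+\le1$ we obtain $\rho na_g\ge\rho t_g-3e$. Since $0\le t_g\le\frac14$,

$$1\ge x_{n_x}^+\ge1+\rho\Big(\omega-\Phi+\sum_gt_g^2\Big)-3e\Big(1+\sum_gt_g\Big)\ge1+\rho\omega-3n_xe.$$

Hence $\bar x\le1-\rho\omega/(3n_x)$. This proves part i.

An approximation of $\bar x$ to within $\varepsilon=\rho\omega/(9n_x)$ distinguishes the two cases, and $1/\varepsilon=25^{n/d}\operatorname{poly}(n+M)$. An algorithm as in part ii would therefore decide satisfiability in time $25^{n/5}\operatorname{poly}(n+M)$. Since $25^{1/5}<1.91$, this contradicts SETH.

### B.3 Part iii

Redefine $\Phi=\chi+(M+1)\sum_i(p_i-1)_+=\phi_0+\sum_{l\ge1}|\phi_l|$, and put

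$$F=\Phi+\frac n2-\sum_i\big|p_i-\tfrac12\big|.$$

On the unit cube, $F-\chi$ is the $\ell_1$ distance from $p$ to a nearest binary point. So $F=0$ at a satisfying assignment. If the formula is unsatisfiable, a clause falsified by that nearest point gives $F\ge1$ on the cube. The penalty term extends this bound to $\Delta$, as before.

Choose a polynomially bounded integer $1/\rho$ such that $\rho\big(1+n+|\phi_0|+\sum_{l\ge1}|\phi_l|+\sum_i|p_i-\frac12|\big)\le\frac16$ on $\Delta$. Consider

$$x^+=\big(2+\rho(1-\tfrac n2-\phi_0)\big)x+\rho\sum_{l\ge1}\phi_lb_l+c+\rho\sum_i(p_i-\tfrac12)w_i.$$

The input $c$ steers $[-\frac13,\frac13]$ to the nominal successor $0$, and the disturbance term is at most $\frac16$ in absolute value. So Assumption 1 holds with $\delta=\frac16$. With $\eta=p$, the constant $R$ is polynomially bounded.

At $x=1$, the smallest achievable value of $\max_wx^+$ is $1+\rho(1-F)$, and the corresponding nominal successor is nonnegative. If the formula is unsatisfiable, multiplying the minimizing input by $x$ keeps $[-1,1]$ invariant, so $\bar x=1$. If it is satisfiable, then at a satisfying assignment the state $x=1-e$ has $\max_wx^+\ge1+\rho-3e$ for every input, so $\bar x\le1-\rho/3$. The accuracy $\varepsilon=\rho/9$ therefore decides satisfiability, and $1/\varepsilon$ is polynomially bounded. ∎
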